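\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\dd}{\,\mathrm d}

\title{Counting sign changes of the Stein--Laplace discrepancy for the Pareto law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed Stein--Laplace statistic for the Pareto family integrates an empirical discrepancy whose positive and negative parts may cancel. We determine how often a sample is free of this cancellation. Under the Pareto law with shape $\alpha$, the discrepancy has exactly $k$ sign changes with probability asymptotic to
$c_\alpha n^{-3/16}\{\log n/(\pi\sqrt2)\}^k/k!$,
where $c_\alpha>0$ does not depend on $k$. Under fixed alternatives with a suitably positive population discrepancy, the probability of no sign change tends to a limit given by a Poisson process. This limit vanishes with exponent $3/8$ as the density at the endpoint approaches the fitted Pareto value. The proofs use a closed recursion for the moments of a stationary Gaussian process conditioned to stay positive.
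\end{abstract}

\section{Introduction}

The Pareto type-I law $\mathcal P(\alpha)$, with distribution function $F_\alpha(x):=1-x^{-\alpha}$, $x\ge1$, is the basic model for a power tail above a known threshold. Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) on $[1,\infty)$. To test whether their law belongs to this family, \citet{BEK} show that $X\sim\mathcal P(\alpha)$ if and only if $\E[(t+(\alpha+1)/X)e^{-tX}]=\alpha e^{-t}$ for all $t>0$. With the maximum likelihood estimator $\widehat\alpha_n:=n/\sum_j\log X_j$, this identity leads to the discrepancy
\[
D_n(t):=\widehat\alpha_ne^{-t}-\frac1n\sum_{j=1}^n\Bigl(t+\frac{\widehat\alpha_n+1}{X_j}\Bigr)e^{-tX_j},\qquad t>0,
\]
and to the statistics $T_n:=\int_0^\infty D_n(t)\dd t$ and $S_n:=\int_0^\infty D_n(t)^2\dd t$; see \citet{BK} for a related construction. Unlike $S_n$, the statistic $T_n$ does not give an omnibus test, because discrepancies of opposite sign can cancel.

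This suggests a question about the sample itself. How likely is it that nothing cancels, or, more generally, that $D_n$ changes sign only $k$ times? The Hilbert-space limit theorem of \citet{BEK} cannot answer it. The relevant arguments range from $t\approx1$ to $t\approx n$, and almost all of these scales are negligible in $L^2$.

The closest existing results concern random polynomials. For centered iid coefficients with all moments, \citet{DPSZ} proved that a polynomial of degree $n$ has exactly $k$ real zeros with probability $n^{-b+o(1)}$, provided that $n-k$ is even. Here $b/4$ is the persistence exponent of the stationary Gaussian process with covariance $\operatorname{sech}(\tau/2)$. For $k=0$, \citet{DM} and \citet{GM} allow regularly varying variances, and the latter require only second moments. All these results have the same logarithmic precision. \citet{PS} found $b/4=3/16$, in agreement with the Ising computation of \citet{DHP}. \citet{FTZ} proved this value for the Gaussian process and obtained the constant prefactor.

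In this paper, we show that the number $\nu_n$ of sign changes of $D_n$ satisfies, under $\mathcal P(\alpha)$ and for each fixed $k\ge0$,
\begin{equation}\label{eq:main}
\P[\nu_n=k]\sim\frac{c_\alpha}{k!}\Bigl(\frac{\log n}{\pi\sqrt2}\Bigr)^kn^{-3/16},\qquad 0<c_\alpha<\infty.
\end{equation}
The exponent is inherited from the Gaussian result, which we quote. Our contribution is the full asymptotic equivalence, for every $k$, for a process that is neither Gaussian nor stationary and contains an estimated parameter. We also find the limit of $\P[\nu_n=0]$ under fixed alternatives. The use of strong approximation follows \citet{DPSZ}, and the use of Cameron--Martin shifts for moving barriers follows that paper and \citet{AD}. To remove the factor $n^{o(1)}$ that these methods lose, we control the Gaussian process under the conditioning.

Section~\ref{sec:sign} introduces the approximating processes. Section~\ref{sec:gauss} studies Gaussian paths with few zeros. Section~\ref{sec:asy} transfers the results to $D_n$, proves \eqref{eq:main} as Theorem~\ref{thm:null}, and treats alternatives in Theorem~\ref{thm:alt}. Section~\ref{sec:concl} lists consequences and open points.

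\section{Sign changes of the discrepancy}\label{sec:sign}

\subsection{Cancellation in the signed statistic}

The number of sign changes of a function $f$ is the largest $k$ such that $f$ takes nonzero values of alternating sign at $k+1$ increasing arguments. If all observations exceed one, then $e^tD_n(t)\to\widehat\alpha_n>0$ as $t\to\infty$. Hence
\[
\nu_n=0\iff D_n\ge0\iff T_n=\int_0^\infty|D_n(t)|\dd t.
\]
Multiplying $D_n$ by a positive weight function leaves $\nu_n$ unchanged.

\begin{rmk}
The empirical Stein--Laplace equation at a single $t$ is linear in the shape parameter, with a positive coefficient. Its solution $\widetilde\alpha_n(t)$ is a moment estimator, and $D_n(t)$ has the sign of $\widehat\alpha_n-\widetilde\alpha_n(t)$. Thus $\nu_n$ also counts how often this curve of estimators crosses the maximum likelihood estimator.
\end{rmk}

\subsection{A Gaussian and a Poisson approximation}

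Write $\mathcal Lf(s):=\sqrt2\,s^{3/2}\int_0^\infty e^{-su}f(u)\dd u$, and let $w$ be a standard Brownian motion. For $1\ll t\ll n$, the normalized discrepancy will be approximated on the scale $\tau=\log(t/\alpha)$ by
\[
\xi(\tau):=\mathcal Lw(e^\tau)=\sqrt{2e^\tau}\int_0^\infty\exp(-e^\tau u)\dd w(u).
\]
This process is stationary, has analytic paths, and has covariance $r(\tau):=\operatorname{sech}(\tau/2)$. We need two known facts about it.

First, \citet[Sections~1 and~3.1]{FTZ} show that a power series with iid standard normal coefficients has no zero in $[-1+2\varepsilon,1-2\varepsilon]$ with probability asymptotic to a positive constant times $\varepsilon^{3/8}$. After normalization and the substitution $x=\tanh(\tau/2)$, this series has the law of $\xi$. Therefore, for some $c_0>0$,
\begin{equation}\label{eq:FTZ}
p(\ell):=\P[\xi>0\text{ on }[0,\ell]]\sim c_0e^{-3\ell/16},\qquad \ell\to\infty.
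\end{equation}

Second, for $v=(v_1,\ldots,v_k)\in\mathbb R^k$, with repetitions allowed, set
\[
b_v(x):=\prod_{i=1}^k\tanh\frac{x-v_i}2,\qquad
e_i(x):=r(x-v_i)\prod_{j<i}\tanh\frac{x-v_j}2.
\]
Iterating the identity $r(x-y)=r(x-u)r(y-u)+b_u(x)b_u(y)r(x-y)$ gives
\begin{equation}\label{eq:dec}
\xi=\sum_{i=1}^k\eta_ie_i+b_v\xi_v,
\end{equation}
where $\eta=(\eta_1,\ldots,\eta_k)$ is standard normal and $\xi_v$ is a copy of $\xi$ independent of $\eta$. This is the factorization in \citet[Lemma~4.2]{MS}, whose complex version is due to \citet{PV}.

For $t$ of order $n$, only the smallest observations matter. Let $N$ be a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$, put $M(z):=z-N(z)$, and define
\[
\Sigma(s):=s\sum_{j\ge1}e^{-s\Gamma_j}=1-\sqrt{s/2}\,\mathcal LM(s),\qquad \Sigma^*:=\sup_{s>0}\Sigma(s).
\]
Almost surely, $\Sigma(0+)=1$ and $\Sigma(\infty)=0$. Since $\Sigma^*\le\sup_zN(z)/z$ and $N(z)/z$ is a reverse martingale, $\P[\Sigma^*>y]\le1/y$.

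\section{Zeros of the stationary process}\label{sec:gauss}

From now on, $k\ge0$ is fixed. Constants $C$ may depend on $k$, on $\alpha$ and on their subscripts, but not on $\ell$ or $n$. We use the Cameron--Martin formula, Fernique's theorem and log-concavity of Gaussian measures \citep{Bog}. We also use the Kac--Rice formula with weights \citep[Theorem~6.4]{AW}. It extends from continuous to measurable path functionals because both sides define measures.

In this section, $I:=[0,\ell]$ and $d(\tau):=\min(\tau,\ell-\tau)$. By stationarity, the results apply to every interval of the same length. A function has \emph{type $k$} on an interval if it has exactly $k$ sign changes there and is positive at the right endpoint. Let $\mathcal Z_k(I)$ be the event that $\xi$ has type $k$ on $I$. The zeros of $\xi$ are almost surely simple. We write $\E^+$ for expectation conditional on $\{\xi>0\text{ on }I\}$.

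\subsection{Conditioning on positivity}

Integration by parts under $\E^+$ produces boundary terms from paths that touch zero. By \eqref{eq:dec}, these terms are again expectations under $\E^+$.

\begin{prop}\label{prop:ibp}
Let $G=\int g\dd w$ with $g\in L^2$, let $\gamma(\tau):=\mathrm{Cov}[G,\xi(\tau)]$, and let $P$ be a polynomial in finitely many values of its argument. Write $\partial_\gamma P$ for its derivative in direction $\gamma$. Then
\begin{align*}
\E^+[GP(\xi)]&=\E^+[\partial_\gamma P(\xi)]
+\frac{\gamma(0)\E^+[P(b_0\xi)]+\gamma(\ell)\E^+[P(-b_\ell\xi)]}{\sqrt{2\pi}}\\
&\quad+\frac1{2\pi}\int_0^\ell\gamma(u)\,\E^+[\xi(u)P(b_u^2\xi)]\dd u.
\end{align*}
\end{prop}

\begin{proof}
By linearity, we may assume $g\ge0$ and $\gamma>0$. Put $Y:=\xi/\gamma$ and $m:=\min_IY$. By the Cameron--Martin formula, $p(\ell)\E^+[GP(\xi)]$ is the derivative at $\lambda=0$ of $\E[P(\xi+\lambda\gamma);m>-\lambda]$.

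The minimizer of $Y$ is almost surely unique \citep[Lemma~2.6]{KP}. It is an endpoint or a zero of $Y'$. The Kac--Rice formula therefore shows that the signed measure $\E[P(\xi);m\in\mathrm dy]$ has density
\begin{align*}
\psi(y)&=\sum_{u\in\{0,\ell\}}f_{Y(u)}(y)\,\E[P(\xi);m\ge y\mid Y(u)=y]\\
&\quad+\int_0^\ell f_{Y(u),Y'(u)}(y,0)\,\E[|Y''(u)|P(\xi);m\ge y\mid Y(u)=y,Y'(u)=0]\dd u,
\end{align*}
where the $f$'s are the corresponding Gaussian densities. In particular, $\P[\min_I\xi=0]=0$.

By \eqref{eq:dec}, under the three conditionings $\xi-y\gamma$ equals $\widetilde\xi+yq$ multiplied by $b_0$, $-b_\ell$ or $b_u^2$, respectively. Here $\widetilde\xi$ is a copy of $\xi$ and $q$ is smooth and deterministic. The factors are nonnegative on $I$, so the indicator of $\{m\ge y\}$ tends almost surely to that of $\{\widetilde\xi>0\text{ on }I\}$ as $y\to0$. By dominated convergence, $\psi$ is continuous at zero. The required derivative is thus $p(\ell)\E^+[\partial_\gamma P(\xi)]+\psi(0)$.

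At $y=0$, the two densities are $\gamma(u)/\sqrt{2\pi}$ and $\gamma(u)^2/\pi$, and in the integral $Y''(u)=\widetilde\xi(u)/(2\gamma(u))$. Substitution completes the proof.
\end{proof}

The function $\rho:=r/(2\pi)$ is a symmetric probability density with variance $\pi^2$. Let $(W_j)$ be a random walk from zero with this step density. The same walk appears in the Pfaffian analysis of \citet{FTZ}. Here it describes the conditional mean.

\begin{prop}\label{prop:mean}
The function $\mu(x):=\E^+[\xi(x)]$ satisfies $0\le\mu\le\sqrt{\pi/2}$ on $\mathbb R$, and $\ell^{-1}\int_0^\ell\mu(x)\dd x\to2/\sqrt\pi$ as $\ell\to\infty$.
\end{prop}

\begin{proof}
Proposition~\ref{prop:ibp} with $G=\xi(x)$ and $P=1$ gives
\begin{equation}\label{eq:mu}
\mu(x)=\sqrt{2\pi}\{\rho(x)+\rho(\ell-x)\}+\int_0^\ell\rho(x-u)\mu(u)\dd u,
\end{equation}
so $\mu\ge0$. Since $\rho(x+y)\ge e^{-y/2}\rho(x)$ for $y\ge0$, we have $\rho(x)\le\frac12\int_x^\infty\rho$. The first term in \eqref{eq:mu} is therefore at most $\sqrt{\pi/2}\int_{\mathbb R\setminus I}\rho(x-u)\dd u$. Evaluation at a maximizer of $\mu$ on $I$ gives the upper bound on $I$, and \eqref{eq:mu} extends it to $\mathbb R$.

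Let $\kappa$ be the exit time of $(W_j)$ from $I$. Iteration of \eqref{eq:mu} yields
\[
\int_0^\ell\mu(x)\dd x=2\sqrt{2\pi}\sum_{j\ge1}\P[\kappa>j]=2\sqrt{2\pi}\,(\E[\kappa]-1).
\]
The overshoots have bounded conditional moments because $\rho(x)\asymp e^{-|x|/2}$. As $\ell\to\infty$, $\E[-W_\kappa;W_\kappa<0]$ tends to the mean ladder height. For a symmetric continuous step law, this is the standard deviation divided by $\sqrt2$ \citep[Section~XVIII.5]{Feller}. Wald's identities now give $\ell\,\P[W_\kappa>\ell]\to\pi/\sqrt2$ and $\pi^2\E[\kappa]=\E[W_\kappa^2]\sim\pi\ell/\sqrt2$, which proves the limit.
\end{proof}

For $G$ and $\gamma$ as in Proposition~\ref{prop:ibp} and $\lambda\in\mathbb R$, we also have
\begin{equation}\label{eq:CM}
e^{\lambda\E^+[G]-\lambda^2\V[G]/2}
\le e^{-\lambda^2\V[G]/2}\,\E^+[e^{\lambda G}]
=\frac{\P[\xi+\lambda\gamma>0\text{ on }I]}{p(\ell)}
\le e^{\lambda\E^+[G]}.
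\end{equation}
The first step is Jensen's inequality and the second is the Cameron--Martin formula. The last holds because the ratio is log-concave in $\lambda$, with logarithmic derivative $\E^+[G]$ at zero. In particular, each moment of $\xi(x)$ under $\E^+$ is bounded uniformly in $x$ and $\ell$.

\subsection{Perturbations of the path}

For a bounded function $h$, define $\|h\|:=\sum_{j\in\mathbb Z}\sup_{I\cap[j,j+1]}|h|$, where empty suprema are zero. For $h\ge0$, let $\mathcal A_k(I,h)$ be the event that some continuous $f$ with at most $k$ sign changes satisfies $|f-\xi|\le h$ on $I$. Inequalities between functions in this subsection are understood on $I$ unless stated otherwise. The next result shows that a summable perturbation costs only a constant factor.

\begin{prop}\label{prop:bar}
For $h\ge0$,
\begin{gather}
e^{-2\|h\|-\|h\|^2}p(\ell)\le\P[\xi>h]\le\P[\xi\ge-h]\le e^{2\|h\|}p(\ell),\label{eq:bar}\\
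\P[\mathcal A_k(I,h)]\le Ce^{C\|h\|}(1+\ell)^kp(\ell).\label{eq:bark}
\end{gather}
\end{prop}

\begin{proof}
For \eqref{eq:bar}, assume $\|h\|>0$ and take $G:=\frac54\sum_j\xi(j+\frac12)\sup_{I\cap[j,j+1]}h$. Then $\gamma>h$ and $\V[G]\le2\|h\|^2$, while $\E^+[G]\le2\|h\|$ by Proposition~\ref{prop:mean}. Apply \eqref{eq:CM} with $\lambda=\pm1$.

For \eqref{eq:bark}, we first record an exponential bound. Given a vector $v$ with at most $k$ entries, put
\[
U:=\bigcup_i[v_i-2,v_i+2],\qquad r_v:=\sum_ir(\cdot-v_i),\qquad Y:=1+\sup_U(|\xi_v|+|\xi_v'|).
\]
For every $a>0$ and every barrier $h_1\ge0$,
\begin{equation}\label{eq:expY}
\E[e^{aY};\xi_v\ge-h_1]\le C_ae^{2\|h_1\|}p(\ell).
\end{equation}
Indeed, $Y\le1+C\int_U(|\xi_v|+|\xi_v'|+|\xi_v''|)$. By Jensen's inequality, it suffices to prove the bound with $\exp\{\pm C_a\xi_v^{(i)}(x)\}$, $i\le2$, in place of $e^{aY}$. Such a factor corresponds to a Cameron--Martin shift of bounded norm $\|\cdot\|$, so \eqref{eq:bar} applies.

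If $f$ is as in the definition of $\mathcal A_k(I,h)$, then $\pm b_uf\ge0$ for some vector $u$ with at most $k$ entries in $I$. Put $v_i:=\lfloor u_i\rfloor$. There are at most $C(1+\ell)^k$ choices of $v$ and the sign. Fix one, and assume by symmetry that the sign is positive. Off $U$, the function $b_v$ has the sign of $b_u$ and is bounded away from zero. On $U$, we have $\xi_v\ge-Y$. Hence \eqref{eq:dec} gives
\[
\xi_v\ge-C\{h+(|\eta|+Y)r_v\}.
\]
Split this event according to $j=\lceil|\eta|+Y\rceil$. By \eqref{eq:expY} and the independence of $\eta$, the $j$th part has probability at most $C_ae^{-aj+Cj+C\|h\|}p(\ell)$. For large $a$, the sum over $j$ is at most $Ce^{C\|h\|}p(\ell)$.
\end{proof}

To preserve the exact number of sign changes, we also need to control derivatives. Fix $0<\varepsilon<1/e$ and put $h:=\varepsilon e^{-2d/5}+\ell^{-2}$. Call a continuous function $f$ \emph{close to} $\xi$ if $|f-\xi|\le h$ on $I$ and if $f$ is continuously differentiable, with $|f'-\xi'|\le\ell^{-2}$, on $\{d\ge\sqrt\ell/2\}$.

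\begin{prop}\label{prop:stab}
Let $\mathcal U$ be the event that some, but not all, functions close to $\xi$ have type $k$ on $I$. Then
\[
\limsup_{\ell\to\infty}\frac{\P[\mathcal U]}{\ell^kp(\ell)}\le C\varepsilon\log^k(1/\varepsilon).
\]
\end{prop}

\begin{proof}
On $\mathcal U$, some close function $f_0$ satisfies $b_uf_0\ge0$ and $f_0(u_i)=0$ for points $u_1<\cdots<u_k$. By the preceding proof, configurations in which two of $0,u_1,\ldots,u_k,\ell$ are within distance $\sqrt\ell$ have total probability $o(\ell^kp(\ell))$. Discard them, and put $v_i:=\lfloor\ell u_i\rfloor/\ell$. Fix one of the $O(\ell^{2k})$ possible vectors $v$, and define $U$, $r_v$ and $Y$ as before.

The matrix $(e_j(u_i))$ tends uniformly to the identity, while $|\xi(u_i)|\le2\ell^{-2}$ and $|b_v(u_i)|\le1/\ell$. Thus \eqref{eq:dec} gives $|\eta|\le CY/\ell$. Every close function can consequently be written as $f=b_v\xi_v+\varphi$, where
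\[
|\varphi|\le h+CYr_v/\ell\ \text{ on }I,\qquad |\varphi|+|\varphi'|\le CY/\ell\ \text{ on }U.
\]
Let $U'$ be the union of the intervals $|\tau-v_i|<\ell^{-1/2}$, and set $h_y:=C_1(h+y\ell^{-1/2}r_v)$ with a large constant $C_1$. Off $U'$, we have $|\varphi/b_v|\le h_Y/2$. Taking $f=f_0$ gives $\xi_v\ge-h_Y/2$ there. Since $|\xi_v'|\le Y$ on $U'$, it follows that $\xi_v\ge-h_Y$ on $I$.

Suppose that in fact $\xi_v>h_Y$ on $I$. Then every close $f$ has the sign of $b_v$ off $U'$. On $U'$, we have $|b_v'|\ge1/4$, and so $|f'|\ge h_Y/4-CY\ell^{-1/2}>0$. Every close $f$ would then have type $k$, which is impossible on $\mathcal U$.

By the independence of $\eta$ and $\xi_v$, the contribution of $v$ is therefore at most
\[
C\ell^{-k}\,\E\bigl[Y^k;\{\xi_v\ge-h_Y\}\setminus\{\xi_v>h_Y\}\bigr].
\]
Put $y:=\log(1/\varepsilon)$. By \eqref{eq:bar}, the part of the expectation with $Y\le y$ is at most $Cy^k(\varepsilon+o(1))p(\ell)$. Splitting according to $\lceil Y\rceil$ and using \eqref{eq:expY} bounds the rest by $Ce^{-y}p(\ell)$. Summation over $v$ proves the claim.
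\end{proof}

\subsection{Limits at the endpoints}

The Brownian motion $B(z):=e^{\ell/2}w(e^{-\ell}z)$ satisfies $\xi(\tau)=\mathcal LB(e^{\tau-\ell})$. It describes the noise at the right end of $I$, as $w$ does at the left end. We now show that $k$ zeros affect the two ends only through a sign.

\begin{prop}\label{prop:ends}
As $\ell\to\infty$,
\begin{equation}\label{eq:Zk}
\P[\mathcal Z_k(I)]\sim\frac1{k!}\Bigl(\frac{\ell}{\pi\sqrt2}\Bigr)^kp(\ell).
\end{equation}
Conditionally on $\mathcal Z_k(I)$, all joint moments of the variables $(-1)^k\int g\dd w$ and $\int g\dd B$, $g\in C_c(0,\infty)$, converge to limits that do not depend on $k$.
\end{prop}

\begin{proof}
We treat values of $\xi$ first and then pass to Wiener integrals. Call a point \emph{anchored} if it is fixed or differs from $\ell$ by a fixed number. For $y=(y_1,\ldots,y_m)$, write $\mu(y):=\E^+[\prod_i\xi(y_i)]$, and let $y^{(i)}$ omit the $i$th entry. Proposition~\ref{prop:ibp} gives
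\begin{align*}
\mu(x,y)&=\sum_ir(x-y_i)\mu(y^{(i)})+\frac{\mu(y)}{\sqrt{2\pi}}\{(-1)^mb_y(0)r(x)+b_y(\ell)r(x-\ell)\}\\
&\quad+\int_0^\ell\rho(x-u)b_y(u)^2\mu(u,y)\dd u.
\end{align*}
Suppose that the moments of order at most $m$ at anchored points converge, and let the $y_i$ be anchored. Then the first line on the right and $b_y^2$ are bounded and converge pointwise. For fixed $x$, iterate the equation $J$ times. The explicit terms converge by dominated convergence. The remainder is at most $C\,\P[x+W_j\ge0\text{ for }1\le j\le J]$, which tends to zero as $J\to\infty$. Thus $\mu(x,y)$ converges, and reflection of $I$ handles $x$ near $\ell$. By induction, all anchored moments converge under $\E^+$.

For general $k$, put $\Pi(v):=\prod_{i<j}|\tanh((v_j-v_i)/2)|$. By \eqref{eq:dec}, the density of $(\xi(v_1),\ldots,\xi(v_k))$ at zero is $(2\pi)^{-k/2}/\Pi(v)$. When these values vanish, $\xi=b_v\xi_v$ and $\prod_i|\xi'(v_i)|=2^{-k}\Pi(v)^2\prod_i|\xi_v(v_i)|$. The Kac--Rice formula yields
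\[
\E[P(\xi);\mathcal Z_k(I)]=\frac{p(\ell)}{(8\pi)^{k/2}k!}\int_{I^k}\Pi(v)\,\E^+[\xi(v_1)\cdots\xi(v_k)P(b_v\xi)]\dd v.
\]
Let $P$ be a product of anchored values, $m$ of them at the left end. Outside a set of $v$ of volume $o(\ell^k)$, we have $\Pi(v)=1+o(1)$ and $P(b_v\xi)=\{(-1)^{km}+o(1)\}P(\xi)$. With $\overline\xi:=\ell^{-1}\int_I\xi$, the integral is therefore
\[
\ell^k\{(-1)^{km}\E^+[\overline\xi^{\,k}P(\xi)]+o(1)\}.
\]
Since $\V[\overline\xi]\le2\pi/\ell$, Proposition~\ref{prop:mean} and \eqref{eq:CM} show that $\overline\xi\to2/\sqrt\pi$ in every conditional $L^q$ norm. This proves \eqref{eq:Zk} and the moment statement for anchored values.

Anchored values are Wiener integrals of exponentials with respect to $w$ or $B$. By the Weierstrass theorem, linear combinations of exponentials approximate each $g\in C_c(0,\infty)$ in the norm $|g|_*:=\|g\|_{L^2}+\int|g(u)|u^{-1/2}\dd u$. For $G=\int g\dd w$ or $G=\int g\dd B$, the definition of $\xi$ gives $\|\gamma\|\le C|g|_*$. The Cameron--Martin formula, \eqref{eq:bark} and \eqref{eq:Zk} imply $\E[e^{\pm G}\mid\mathcal Z_k(I)]\le C$ whenever $|g|_*\le1$. Hence the conditional $L^q$ norm of $G$ is at most $C_q|g|_*$, and the approximation is uniform in $\ell$.
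\end{proof}

\begin{rmk}
The formulas of \citet{FTZ} for thinned zeros give the decay rate $\pi^{-2}\arccos^2(z/\sqrt2)-1/16$ for the generating function of the number of zeros of $\xi$ at $z\in[0,1]$. Its derivative at $z=0$ is $-1/(\pi\sqrt2)$. This is an independent check of the constant in \eqref{eq:Zk}.
\end{rmk}

\section{Asymptotics}\label{sec:asy}

\subsection{A transfer principle}\label{sec:transfer}

We attach a nonstationary Gaussian piece to the left end of $\xi$ and a Poisson piece to the right end. Let $J_0:=[0,1]$ and $J_j:=[e^{j-1},e^j]$. On each $J_j$, generate the increments of $M$ from those of $B$ and an auxiliary uniform variable $V_j$ by the Koml\'os--Major--Tusn\'ady coupling \citep[Section~7.5]{EK}. The $V_j$ are independent of each other and of $B$, and the rule does not depend on $\ell$. The oscillation $\Delta_j$ of $M-B$ on $J_j$ then satisfies
\begin{equation}\label{eq:KMT}
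\P[\Delta_j>Cj+x]\le Ce^{-x/C},\qquad x>0.
\end{equation}

For paths with $f(0)=0$, define
\[
[f]:=\sup_{0\le u<u'}\frac{|f(u')-f(u)|}{(u'-u)^{19/40}(1+u')^{1/10}}.
\]
Let $\Psi(f,\tau)$ be defined for $[f]<\infty$, measurable and affine in $f$, and continuous in $\tau$. We impose three conditions, and constants may now depend on $\Psi$.
\begin{itemize}
\item[(C1)] $|\Psi(f,\tau)-\mathcal Lf(e^\tau)|\le C(1+[f])e^{-9\tau/20}$ for $\tau\ge0$, and $|\Psi(f,\tau)|\le C(1+[f])$ for $\tau\le0$.
\item[(C2)] $|\Psi(f+g,\tau)-\Psi(f,\tau)|\le C(1+e^{\tau/2})\sup|g|$ if $g$ is constant on $[1/2,\infty)$.
\item[(C3)] For all $L,R>0$, there is a smooth $g$ supported in $[1/4,3/4]$ such that $\Psi(f+g,\cdot)\ge\Psi(f,\cdot)$ on $\mathbb R$, and $\Psi(f+g,\cdot)\ge1$ on $(-\infty,L]$ whenever $[f]\le R$.
\end{itemize}
Writing $s:=e^{\tau-\ell}$, define
\[
\zeta(\tau):=\begin{cases}\Psi(w,\tau),&\tau\le\ell/2,\\ \sqrt{2/(s\wedge1)}\,\{1-\Sigma(s)\},&\tau>\ell/2.\end{cases}
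\]

\begin{prop}\label{prop:transfer}
Let $\Xi=\Xi_\ell$ be continuous processes such that $\sup_{\mathbb R}|\Xi-\zeta|\le e^{-\ell/50}$ outside an event of probability $o(e^{-3\ell/16})$. Then, for some $c\in(0,\infty)$,
\[
\P[\Xi\text{ has exactly }k\text{ sign changes}]\sim\frac c{k!}\Bigl(\frac\ell{\pi\sqrt2}\Bigr)^ke^{-3\ell/16}
\]
holds for $k=0$. It holds for every $k$, with the same $c$, if in addition $\Psi$ is linear and $|\Xi''|\le\ell^C$ on $[1,\ell-1]$ outside such an event.
\end{prop}

\begin{proof}
We first show that the coupling errors remain small on the rare events of interest. We then cut off the two ends, take the limit, and prove that it is positive.

Put $a_\ell:=\ell^ke^{-3\ell/16}$, $h:=e^{-2d/5}+\ell^{-2}$, $I_j:=[j,\ell-j]$ and $\mathcal B_j:=\mathcal A_k(I_j,h)$. If $2j\ge\ell$, let $\mathcal B_j$ be the whole sample space. The events $\mathcal B_j$ increase with $j$. Let $\mathcal F_j$ be generated by all the $V_i$, by $B$ on $[0,e^j]$, and by the increments of $w$ on $[e^{-j},\infty)$.

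\emph{Step 1: variables determined near the ends.} For $q>1$ and every $\mathcal F_j$-measurable $Y\ge0$, we claim that
\begin{equation}\label{eq:local}
\E[Y;\mathcal B_j]\le C_q\|Y\|_{L^q}\,e^{3j/8}a_\ell.
\end{equation}
This is trivial if $2j\ge\ell$. Otherwise, $\xi^\circ:=\E[\xi\mid\mathcal F_j]$ is the part of the Wiener integral over $u\notin[e^{j-\ell},e^{-j}]$. On $I_j$, it and its derivative have variance at most $Ce^{j-d}$. Thus $\Theta:=\sup_{I_j}e^{(d-j)/4}|\xi^\circ|$ has bounded mean, and Fernique's theorem bounds its exponential moments uniformly.

Replace $\xi^\circ$ in $\xi$ by an independent copy. The resulting process has the law of $\xi$ and is independent of $\mathcal F_j$. The copy of $\Theta$ is at most $C$ with probability at least $1/2$. Therefore \eqref{eq:bark}, with barrier $h+(\Theta+C)e^{(j-d)/4}$, and \eqref{eq:FTZ} give $\P[\mathcal B_j\mid\mathcal F_j]\le Ce^{C\Theta}e^{3j/8}a_\ell$. H\"older's inequality proves \eqref{eq:local}.

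\emph{Step 2: the coupling error.} Write $w=\sum_{j\ge0}w_j$, where $w_0$ retains the increments on $[1,\infty)$ and $w_j$ those on $[e^{-j},e^{1-j}]$. With a large constant $C_2$, set
\[
\Lambda_j:=[w_j]+e^{-j/20}\Delta_j+e^{-2j}N(e^j),\qquad \Lambda:=C_2\Bigl(1+\sum_j\Lambda_j\Bigr).
\]
Each $\Lambda_j$ is $\mathcal F_j$-measurable. Brownian scaling and \eqref{eq:KMT} give $\|\Lambda_j\|_{L^q}\le C_qe^{-j/40}$. Since $|M-B|(z)\le C(1+z)^{1/20}\sum_j\Lambda_j$, integration and (C1) yield
\begin{equation}\label{eq:err}
|\mathcal L(M-B)(s)|\le\Lambda s^{9/20}\ \ (s\le1),\qquad |\zeta-\xi|\le\Lambda e^{-9d/20}\ \text{ on }[0,\ell].
\end{equation}
For an integer $L$, \eqref{eq:local} with index $j\vee L$ gives $\E[\Lambda_j^{20};\mathcal B_L]\le Ce^{-j/8}e^{3L/8}a_\ell$. By Minkowski's inequality,
\begin{equation}\label{eq:Lam}
\E[\Lambda^{20};\mathcal B_L]\le Ce^{3L/8}a_\ell.
\end{equation}

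\emph{Step 3: the two ends.} Fix an integer $L\ge3$, let $\ell>2L$, and put
\[
m_0:=\inf_{\tau\le L}(-1)^k\zeta(\tau),\qquad m_1:=\inf_{\tau\ge\ell-L}\zeta(\tau).
\]
Both satisfy $\P[|m_i|\le x]\le C_Lx$. Indeed, $m_0$ is concave in $w$, so $\P[m_0>y]$ is log-concave in $y$. It is positive for $y<1$ by (C3), and hence Lipschitz near zero. Next, $|m_1|\le x$ implies $|1-\sup_{s\ge e^{-L}}\Sigma(s)|\le x$. Given the differences $\Gamma_i-\Gamma_1$, the logarithm of this supremum decreases in $\Gamma_1$ at rate at least $e^{-L}$, and $\Gamma_1$ has a bounded density.

For $j\ge L$, let $m_{0,j}$ and $m_{1,j}$ be the same infima computed from $w_0+\cdots+w_j$ and from the points $\Gamma_i\le e^j$. They are $\mathcal F_j$-measurable. Condition (C2) and the bound $N(z)\le C\Lambda(1+z)^2$ give $|m_i-m_{i,j}|\le C_L\Lambda e^{-9j/20}$. Put $x:=e^{-2j/5}$. This difference is at most $x$ unless $C_L\Lambda>e^{j/20}$, so $\P[|m_{i,j}|\le2x]\le C_Lx$. Now \eqref{eq:Lam} and \eqref{eq:local} with $q=20/19$ give
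\begin{equation}\label{eq:anti}
\P\bigl[\mathcal B_L\cap\{|m_i|\le x\text{ or }|m_i-m_{i,j}|>x\}\bigr]
\le C_L(e^{-j}+e^{3j/8}x^{19/20})a_\ell\le C_Le^{-j/200}a_\ell.
\end{equation}

Let $\mathbb Q$ denote probability conditional on $\mathcal Z_k(I_L)$. For $\ell>2j$, the unconditional law of
\[
\bigl((V_i)_{i\ge0},\ B|_{[0,e^j]},\ (-1)^k(w_0+\cdots+w_j)\bigr)
\]
depends on neither $\ell$ nor $k$, and $(m_{0,j},m_{1,j})$ is a fixed function of this triple. Consider the density of its $\mathbb Q$-law with respect to its unconditional law. This density does not involve the $V_i$, and it is bounded in $L^2$ by \eqref{eq:local} and \eqref{eq:Zk}. Polynomials in Wiener integrals are dense in the Gaussian $L^2$ space. By Proposition~\ref{prop:ends} and Brownian scaling, the density therefore converges weakly to a limit independent of $k$.

It follows that $\mathbb Q[m_{0,j}>0,m_{1,j}>0]$ converges. Letting $j\to\infty$ and using \eqref{eq:anti}, we see that $\mathbb Q[m_0>0,m_1>0]$ converges as well. With $\mathcal E_L:=\mathcal Z_k(I_L)\cap\{m_0>0,m_1>0\}$, we obtain
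\begin{equation}\label{eq:cL}
k!\,(\pi\sqrt2)^k\,\P[\mathcal E_L]/a_\ell\longrightarrow c^{(L)},
\end{equation}
where $c^{(L)}$ does not depend on $k$.

\emph{Step 4: removing the cut.} Let $\mathcal E$ be the event that $\Xi$ has exactly $k$ sign changes. Discard the exceptional events in the statement and the event $\sup_{[0,\ell]}|\xi''|>\ell$, at cost $o(a_\ell)$. If $\Lambda\le e^{j/20}$, then \eqref{eq:err} gives $|\Xi-\xi|\le h$ on $I_j$, so $\mathcal E$ implies $\mathcal B_j$. Apply \eqref{eq:Lam} on $\{e^{(j-1)/20}<\Lambda\le e^{j/20}\}$ and sum over $j>L$. Since also $\mathcal E_L\subset\mathcal B_L$, this gives
\[
\P[(\mathcal E\cup\mathcal E_L)\cap\{\Lambda>e^{L/20}\}]\le Ce^{-5L/8}a_\ell+o(a_\ell).
\]

Suppose now that $\Lambda\le e^{L/20}$. For $k\ge1$, we have $|\Xi-\xi|\le e^{-\sqrt\ell/10}$ on $\{d\ge\sqrt\ell/3\}$. Taylor's formula and the bounds on the second derivatives then show that $\Xi$ is close to $\xi$ on $I_L$, with $\varepsilon=e^{-2L/5}$. By Proposition~\ref{prop:stab}, the probability that just one of $\Xi$ and $\xi$ has type $k$ on $I_L$ is at most $\{CL^ke^{-2L/5+3L/8}+o(1)\}a_\ell$. For $k=0$, the same bound follows directly from \eqref{eq:bar}. Discard this event too. At a further cost $o(a_\ell)$, we may assume that $|m_i|>e^{-\ell/50}$, by \eqref{eq:anti}, and that $\Xi$ has at least $k$ sign changes in $I_L$, by \eqref{eq:bark} with $k-1$.

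On what remains, $\mathcal E$ and $\mathcal E_L$ coincide. To see this, note that $\Xi$ is positive near $+\infty$. On $\mathcal E$, all sign changes occur in $I_L$, so $\Xi\ge0$ on $[\ell-L,\infty)$ and $(-1)^k\Xi\ge0$ on $(-\infty,L]$. Hence $m_0,m_1>e^{-\ell/50}$, and both $\Xi$ and $\xi$ have type $k$ on $I_L$. Conversely, on $\mathcal E_L$ the process $\Xi$ has type $k$ on $I_L$ and no zero on either closed half-line. Thus
\[
\limsup_{\ell\to\infty}\P[\mathcal E\triangle\mathcal E_L]/a_\ell\le CL^ke^{-L/40}.
\]
Together with \eqref{eq:cL}, this shows that $c:=\lim_Lc^{(L)}$ exists, is finite, and is the required constant for every $k$.

\emph{Step 5: positivity.} Take $k=0$. By \eqref{eq:bar} and \eqref{eq:Lam}, we can fix $L$ so that
\[
\mathcal G:=\{\xi>2h\text{ on }I_L,\ \Lambda\le e^{L/20}\}
\]
has probability at least $p(\ell)/2$ for large $\ell$. On $\mathcal G$, we have $\zeta>\ell^{-2}$ on $I_L$. We make two modifications. First, add to $w$ the function $g$ from (C3), with $R=e^{L/20}$. Second, replace $(B|_{[0,e^L]},V_0,\ldots,V_L)$ by an independent copy conditioned on $\{N(e^L)=0,\ \sup_{[0,e^L]}|B|\le C_L\}$, keeping the later increments. This conditioning event has positive probability if $C_L$ is large.

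Consider the modified $\zeta$ on $\mathcal G$. For $\tau\le\ell/2$, the first modification does not decrease it and makes it at least one on $(-\infty,L]$. By (C2), the second changes it by at most $C_Le^{-\ell/5}$. For $\tau>\ell/2$, deleting the Poisson points in $[0,e^L]$ increases $\zeta$. The shift $g$ affects only points in $[e^{\ell-3},e^{\ell+1}]$. If there are at most $e^{2\ell}$ new points there, their contribution is $O(e^{-\ell})$. Finally, the new $\Sigma$ is decreasing on $[e^{-L},\infty)$, because all its points exceed $e^L$. The modified configuration therefore lies in
\[
\mathcal H:=\{\inf\zeta>e^{-\ell/50}\}\cup\{N(e^{\ell+1})>e^{2\ell}\}.
\]
Its law has density at most $C_L\exp(-\int g''w\dd u)$ with respect to the original law. This density is bounded on the configurations obtained from $\mathcal G$, so $\P[\mathcal G]\le C_L\P[\mathcal H]$. The second event in $\mathcal H$ has probability $O(e^{-\ell})$, and hence $c>0$.
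\end{proof}

\subsection{Null asymptotics of $\nu_n$}

It remains to put the discrepancy into the form required by Proposition~\ref{prop:transfer}. Estimation of the shape parameter affects only the left end.

\begin{thm}\label{thm:null}
Let $X_1,X_2,\ldots$ be iid from $\mathcal P(\alpha)$. There is a constant $c_\alpha\in(0,\infty)$ such that, for every fixed $k\ge0$,
\[
\P[\nu_n=k]\sim\frac{c_\alpha}{k!}\Bigl(\frac{\log n}{\pi\sqrt2}\Bigr)^kn^{-3/16}\qquad\text{as }n\to\infty.
\]
\end{thm}

\begin{proof}
We identify $\Psi$, verify its three conditions, and then couple the sample to $\zeta$. Put $\ell:=\log n$ and $t:=\alpha e^\tau$, so that $s=t/(n\alpha)$. Define
\begin{gather*}
K_t(x):=\{t^2+(\alpha+1)(t/x+x^{-2})\}e^{-t(x-1)},\qquad
\chi(t):=1-\int x^{-1}e^{-t(x-1)}\dd F_\alpha(x),\\
\Psi(f,\tau):=\sqrt{\frac2{\alpha(1+t)}}\int_1^\infty\Bigl\{K_t(x)-\frac{\alpha^2\chi(t)}x\Bigr\}f^{\mathrm{br}}(F_\alpha(x))\dd x,
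\end{gather*}
where $f^{\mathrm{br}}(u):=f(u)-uf(1)$. The map $\Psi$ is linear in $f$, and $0\le\chi\le1$.

Since $|f^{\mathrm{br}}(u)|\le C[f](1-u)^{19/40}$, the integral equals
\[
t^2\int_0^\infty e^{-ty}f(F_\alpha(1+y))\dd y+O([f]).
\]
This gives (C1) for $\tau\le0$. For $\tau\ge0$, use $|F_\alpha(1+y)-\alpha y|\le Cy^2$ to replace the argument of $f$ by $\alpha y$, with error $O([f]t^{1/20})$. The resulting term is $\sqrt{\alpha t/2}\,\mathcal Lf(e^\tau)$, and $|\mathcal Lf(e^\tau)|\le C[f]e^{\tau/40}$. This proves (C1). Condition (C2) follows from $|g^{\mathrm{br}}(u)|\le4(1-u)\sup|g|$.

For (C3), let $\psi\ge0$ be a nonzero smooth function supported in $F_\alpha^{-1}([1/4,3/4])$, and define $g(F_\alpha(x)):=x\psi'(x)$. The term containing $\chi$ integrates to zero. Integration by parts and
\begin{equation}\label{eq:convex}
-\{xK_t(x)\}'=\{t^3x+\alpha t^2+(\alpha+1)(t/x+x^{-2})\}e^{-t(x-1)}>0,\qquad t\ge0,
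\end{equation}
show that $\Psi(g,\cdot)$ is positive, and bounded away from zero on $(-\infty,L]$. A large multiple of $g$ satisfies (C3).

Now realize the order statistics through $F_\alpha(X_{(j)})=\Gamma_j/\Gamma_{n+1}$, let $\widehat F_n$ be the empirical distribution function, and set
\[
\Xi(\tau):=\sqrt{\frac{2n}{\alpha\{1+\min(t,n\alpha)\}}}\;e^tD_n(t).
\]
Write $a\lesssim b$ for $a\le C\ell^Cb$. By \eqref{eq:KMT}, standard exponential bounds and Markov's inequality, the following hold outside an event of probability $O(n^{-1/5})=o(n^{-3/16})$:
\begin{gather*}
|M(z)-B(z)|\lesssim1,\qquad |B(z)-B(z')|\lesssim1+|z-z'|^{1/2}\qquad(z,z'\le2n),\\
|\Gamma_{n+1}/n-1|+|\widehat\alpha_n-\alpha|+\sup|\widehat F_n-F_\alpha|\lesssim n^{-1/2},\\
X_{(n)}\le n^{3/\alpha},\qquad \int_{n^{3/\alpha}}^\infty|w^{\mathrm{br}}(F_\alpha(x))|\frac{\mathrm dx}x\le\frac1n,\qquad \Sigma^*\le n^{1/5}.
\end{gather*}
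Put $G_n:=n(F_\alpha-\widehat F_n)$ and $u:=F_\alpha(x)$. Then $G_n(x)=M(\Gamma_{n+1}u)-u\{M(\Gamma_{n+1})+1\}$, and consequently
\begin{equation}\label{eq:Gn}
|G_n(x)-\sqrt n\,w^{\mathrm{br}}(u)|\lesssim1+n^{1/4}\sqrt u,\qquad |G_n(x)|\lesssim1+\sqrt{nu}.
\end{equation}
Let $\chi_n$ be the empirical version of $\chi$. The Stein--Laplace identity and integration by parts give
\begin{equation}\label{eq:rep}
e^tD_n(t)=\frac1n\int_1^\infty K_tG_n\dd x+(\widehat\alpha_n-\alpha)\chi_n(t),\qquad
\frac1{\widehat\alpha_n}-\frac1\alpha=\frac1n\int_1^\infty G_n\frac{\mathrm dx}x.
\end{equation}
Moreover, $|\chi_n-\chi|\le\sup|\widehat F_n-F_\alpha|$. Thus $e^tD_n(t)$ differs from $n^{-1}\int\{K_t-\alpha^2\chi(t)/x\}G_n\dd x$ by $\lesssim1/n$. Insert \eqref{eq:Gn}, using $u\le\min\{1,\alpha(x-1)\}$ and truncating the integral of the $1/x$ term at $n^{3/\alpha}$. This gives
\[
|\Xi-\zeta|\lesssim n^{-1/4}+\sqrt{(1+t)/n}\lesssim n^{-1/4},\qquad\tau\le\ell/2.
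\]

For $\tau>\ell/2$, we have $s>n^{-1/2}$ and
\[
\frac{e^tD_n(t)}\alpha=\frac{\widehat\alpha_n}\alpha-s\sum_{j\le n}\{1+O(n^{-1/2})\}e^{-t(X_{(j)}-1)}.
\]
Here $t(X_{(j)}-1)\ge s\Gamma_j/2$. If $\Gamma_j\le\ell^2\sqrt n$, the ratio $t(X_{(j)}-1)/(s\Gamma_j)$ differs from one by $\lesssim n^{-1/2}$. Otherwise, $s\Gamma_j>\ell^2$. In both cases, the $j$th summand, read as zero for $j>n$, differs from $e^{-s\Gamma_j}$ by $\lesssim n^{-1/2}e^{-s\Gamma_j/4}$. Hence
\[
|e^tD_n(t)/\alpha-1+\Sigma(s)|\lesssim n^{-1/2}\Sigma^*\le n^{-3/10}.
\]
The normalization multiplies errors by $O(n^{1/4})$ and agrees with that of $\zeta$ up to a factor $1+O(n^{-1/2})$. Therefore $|\Xi-\zeta|\lesssim n^{-1/20}$ in this range.

Finally, for $\alpha\le t\le n\alpha$ and $i\le2$, we have $|(t\partial_t)^iK_t(x)|\le Ct^2e^{-t(x-1)/2}$ and $|(t\partial_t)^i\chi_n(t)|\le C$. Equations \eqref{eq:Gn} and \eqref{eq:rep} give $|(t\partial_t)^i\{e^tD_n(t)\}|\lesssim\sqrt{t/n}$, so $|\Xi''|\lesssim1$ on $[1,\ell-1]$. Proposition~\ref{prop:transfer} applies.
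\end{proof}

\subsection{Fixed alternatives}

Let $F$ be a distribution on $[1,\infty)$ with $0<\E_F[\log X]<\infty$. Put $\alpha_F:=1/\E_F[\log X]$ and
\[
D_F(t):=\alpha_Fe^{-t}-\E_F[(t+(\alpha_F+1)/X)e^{-tX}],\qquad \iota_F:=\inf_{t>0}e^tD_F(t).
\]
Even when $\iota_F>0$, the smallest observations can produce a sign change. The probability of this is governed by $H(y):=\P[\Sigma^*\le y]$, with $H(\infty):=1$.

\begin{thm}\label{thm:alt}
\textup{(a)} The function $H$ is continuous on $(1,\infty)$, with values in $(0,1)$. For some $c_*\in(0,\infty)$,
\[
H(1+\varepsilon)\sim c_*\varepsilon^{3/8}\qquad\text{as }\varepsilon\downarrow0.
\]
\textup{(b)} Suppose that $F(1+y)/y\to\phi\in[0,\infty)$ as $y\downarrow0$. If $\iota_F<0$, then $\P_F[\nu_n=0]\to0$. If $\iota_F>0$, then $\phi<\alpha_F$ and
\[
\P_F[\nu_n=0]\longrightarrow H(\alpha_F/\phi).
\]
\end{thm}

\begin{proof}
For (a), we apply Proposition~\ref{prop:transfer} with $\ell:=2\log(1/\varepsilon)$ and
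\[
\Psi(f,\tau):=\frac{\mathcal Lf(e^\tau)+\sqrt2e^{-\tau/2}}{1+e^{-\tau/2}},\qquad
\Xi(\tau):=\sqrt{\frac2{s\wedge1}}\;\frac{1+\varepsilon-\Sigma(s)}{1+e^{-\tau/2}}.
\]
The bounds $|\mathcal Lf(e^\tau)|\le C[f](e^{\tau/40}+e^{-3\tau/40})$ and $|\mathcal Lg(e^\tau)|\le\sqrt{2e^\tau}\sup|g|$ give (C1) and (C2). They also show that $\Psi(f,\tau)\to\sqrt2$ as $\tau\to-\infty$, uniformly for $[f]\le R$. A large nonnegative bump therefore satisfies (C3).

Outside an event of probability $O(e^{-\ell/5})$, we have $\Lambda\le e^{\ell/10}$ and $\Sigma^*\le e^{\ell/5}$. Then \eqref{eq:err} gives $|\Xi-\zeta|\le e^{-\ell/8}$ for $\tau\le\ell/2$. For $\tau>\ell/2$, we have $|\Xi-\zeta|\le Ce^{-\ell/4}(1+|\zeta|)\le Ce^{-\ell/20}$. The process $\Xi$ has no sign change exactly when $\Sigma^*\le1+\varepsilon$, which proves the asymptotic formula and positivity of $H$.

Further, $H<1$ because $\Sigma(1)\ge N(1)/e$. If $\Sigma^*>1$, the supremum is attained and strictly increases when all points move to the left. Given the differences $\Gamma_j-\Gamma_1$, at most one value of $\Gamma_1$ thus gives $\Sigma^*=y>1$. This proves continuity.

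For (b), realize the sample through $n\widehat F_n(x)=\min\{n,N(\Gamma_{n+1}F(x))\}$. Define
\[
\sigma(t):=t\int_0^\infty e^{-y}F(1+y/t)\dd y,
\]
and let $\sigma_n$ be its empirical version. Since $F(1+y)\le C_Fy$, the function $\sigma$ is bounded and tends to $\phi$. Hence $e^tD_F(t)\to\alpha_F-\phi$. Consistency of $\widehat\alpha_n$ and the Glivenko--Cantelli theorem give
\[
e^tD_n(t)=e^tD_F(t)+\sigma(t)-\sigma_n(t)+o_{\P}(1)
\]
uniformly in $t$. We claim that, almost surely,
\begin{equation}\label{eq:sig}
\sup_{t>0}\bigl|\sigma_n(t)-\sigma(t)-\phi\{\Sigma(t/(n\phi))-1\}\bigr|\longrightarrow0,
\end{equation}
where terms multiplied by $\phi$ are zero if $\phi=0$.

It suffices to consider sequences with $t_n/n\to s\in[0,\infty]$. If $s=0$, use $\Sigma(0+)=1$ and the almost-sure bound $|N(z)-z|\le\delta z+C_\delta$, valid for each $\delta>0$ with a random $C_\delta$. If $0<s<\infty$, dominated convergence gives
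\[
\sigma_n(t_n)\to s\int_0^\infty e^{-y}N(\phi y/s)\dd y=\phi\Sigma(s/\phi).
\]
If $s=\infty$, it gives the limit zero, because $N$ vanishes near the origin. This proves \eqref{eq:sig}. Splitting the range at $t=\sqrt n$, we conclude that
\[
\inf_{t>0}e^tD_n(t)\xrightarrow{\ \P\ }\min\{\iota_F,\ \alpha_F-\phi\Sigma^*\}.
\]
Both assertions follow, using the continuity in (a).
\end{proof}

\begin{rmk}
Suppose that $\log X$ has an increasing, nonconstant failure rate. Then it is smaller in convex order than the exponential law with the same mean, and $\phi<\alpha_F$. By \eqref{eq:convex}, the integrand in $D_F$ is strictly convex in $\log x$, so $\iota_F>0$. This covers several alternatives simulated by \citet{BEK}. For their gamma and Weibull laws with shape above one, $\phi=0$, and cancellation disappears with probability tending to one. For their Benini and tilted Pareto laws, $\phi>0$, and the limit lies strictly between zero and one.
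\end{rmk}

\begin{rmk}
The Poisson form of the theorem of \citet{Daniels} states that $\P[\sup_zN(z)/z\le1+\varepsilon]=\varepsilon/(1+\varepsilon)$. Part~(a) is its counterpart for Laplace transforms, in which the exponent $1$ becomes $3/8$.
\end{rmk}

\section{Conclusion}\label{sec:concl}

Under the Pareto model, the signed statistic involves cancellation with probability tending to one, but the convergence is slow. Asymptotically, halving the probability of a one-signed discrepancy requires $2^{16/3}\approx40$ times as many observations. The ratio $\P[\nu_n=k+1]/\P[\nu_n=k]$ is asymptotic to $\log n/\{\pi\sqrt2\,(k+1)\}$, whatever the shape parameter. Under alternatives with $\iota_F>0$, the limiting chance of no cancellation depends only on the ratio of the fitted shape to the density at the endpoint.

The constants $c_\alpha$ and $c_*$ are obtained as limits, and we have no closed form or numerical value for them. We have also given no rate of convergence, so the accuracy of \eqref{eq:main} in moderate samples remains to be assessed. Other open cases are values of $k$ that grow with $\log n$ and non-Pareto laws with $\iota_F=0$.

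\end{document}
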